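# When Extra Communication Rounds Pay in Distributed Nash Equilibrium Seeking for Aggregative Games with Multi-player Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected pseudo-gradient play with aggregate tracking may use any positive number of communication rounds per iteration. We ask which schedule of rounds and step sizes gives the best worst-case accuracy per round. The games are restricted strongly monotone, an agent may host several players, and the networks are time-varying, directed and doubly stochastic. Schedules may be adaptive, but must commit before the current network is revealed. Let $\gamma$ and $L_\Psi$ be the monotonicity and Lipschitz constants of the pseudo-gradient, and $L_G$ the sensitivity to the aggregate. We prove that one round with a constant step is optimal at every level of connectivity if and only if $\gamma^2+L_G^2\le L_\Psi^2$. Otherwise, a fixed number of rounds is optimal up to the loss from rounding it to an integer. The lower bound uses two players per agent. With one player per agent and $L_G>S:=(L_\Psi^2-\gamma^2)^{1/2}$, it holds up to the factor $L_G/(L_G-S)$.

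**Keywords:** Distributed NE seeking · Aggregative game · Multi-round communication · Time-varying directed networks · Lower bound

## 1 Introduction

In many multi-agent systems, competitors affect each other through the average of their decisions. When no coordinator announces this average, the agents must estimate it over a network while seeking a Nash equilibrium (NE). They then have to decide how long to communicate before each change of strategy.

The basic method combines a projected pseudo-gradient step with dynamic average tracking, and was first analyzed with diminishing steps [2]. Linear convergence has been obtained with an increasing number of rounds per iteration [3], and with a sufficiently large fixed number [4]. Zhu, Wang, Liu and Chen [1] carried the fixed-round method over to time-varying directed networks and restricted strongly monotone games. They require $\widehat\lambda^{\mu}<\gamma/(2L_G+\gamma)$, where $\mu$ is the number of rounds and $\widehat\lambda$ is the contraction factor of one round. Single-round methods converge linearly when a relaxation step is added [5,6], or when there are no local constraints [7]. These are sufficient conditions, so they do not tell which use of communication is best.

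In distributed optimization, communication and computation have been balanced by means of upper bounds [8]. The closest result to our question is that of Ren *et al.* [9], who show that an equal allocation of rounds minimizes an error bound for decentralized gradient descent. Worst-case rates with fixed parameters are studied numerically in [10] and analytically in [11]. Fixed parameters need not be optimal, however: varying the step size already accelerates centralized gradient descent [12]. To our knowledge, no matching bound over all schedules has been given for aggregate tracking.

This paper makes three contributions. Firstly, we prove a closed-form linear rate for the algorithm of [1] with a tuned step, with no condition on $\mu$. Secondly, for agents that may host two players, we prove a lower bound against all adaptive choices of step sizes and rounds made before the current network is revealed. Thirdly, we compare the two bounds and obtain the criterion $\gamma^2+L_G^2\le L_\Psi^2$, together with a best number of rounds, up to rounding, when it fails. For one player per agent, as in [1], the rate is unchanged and the lower bound holds with modified constants.

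Section 2 states the problem and Sect. 3 describes the schedules. Section 4 contains the results and proofs. Section 5 evaluates the bounds, and Sect. 6 concludes.

## 2 Problem Statement

Agent $j\in\{1,\dots,m\}$ holds a strategy $x_j\in\Omega_j\subset\mathbb R^l$. Put $\Omega=\prod_j\Omega_j$ and $\delta(x)=\frac1m\sum_jx_j$. The coordinates of $x_j$ are divided among one or more players located at agent $j$. Each of them has a cost of the form $J(x_j,\delta(x))$.

For each such player, take the components of $\nabla_1J(x_j,y)+\frac1m\nabla_2J(x_j,y)$ in that player's own coordinates. Stacking them gives $G_j(x_j,y)\in\mathbb R^l$. Write
$$G(x,s)=col\big(G_j(x_j,s_j)\big)_{j},\qquad \Psi(x)=G(x,\mathbf 1_m\otimes\delta(x)).$$
Fix constants $0<\gamma<L_\Psi$, $L_G>0$ and $\widehat\lambda\in(0,1)$.

**Assumption 1.** *Each $\Omega_j$ is closed and convex. Each cost is continuously differentiable, and convex in its player's own strategy. There is $x^*\in\Omega$ with $\langle\Psi(x^*),x-x^*\rangle\ge0$ for all $x\in\Omega$.*

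At $x^*$ no player gains from a feasible unilateral change, so $x^*$ is a NE. Such a point always exists if $\Omega$ is compact [13].

**Assumption 2.** *For every $x_j\in\Omega_j$, the map $G_j(x_j,\cdot)$ is $L_G$-Lipschitz on $\mathbb R^l$.*

**Assumption 3.** *$\Psi$ is $L_\Psi$-Lipschitz on $\Omega$, and $\langle\Psi(x)-\Psi(x^*),x-x^*\rangle\ge\gamma\|x-x^*\|^2$ for all $x\in\Omega$.*

**Assumption 4.** *Each weight matrix $W(k)$ is nonnegative and doubly stochastic with positive diagonal, and $\|W(k)-\overline W\|_2\le\widehat\lambda$, where $\overline W=\frac1m\mathbf 1_m\mathbf 1_m^T$.*

Let $\mathcal G$ be the class of games satisfying Assumptions 1–3, with $m$ and $l$ arbitrary. Let $\mathcal G_1\subset\mathcal G$ consist of those with one player per agent and compact $\Omega$. This is the class considered in [1].

**Remark 1.** The network bound in [1] is stated for eigenvalues. Its proof diagonalizes $W(k)$ orthogonally, and so uses the norm bound above. Our lower bounds use nonsymmetric matrices, and we make no optimality claim for undirected networks.

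## 3 Algorithm Design

We let both parameters of the algorithm in [1] vary with time.

**Algorithm 1.** Start from $x(0)\in\Omega$ and $s(0)=x(0)$. At iteration $k$, choose $\alpha_k\ge0$ and an integer $\mu_k\ge1$, and set
$$
\begin{aligned}
x(k+1)&=\Pi_\Omega[x(k)-\alpha_kG(x(k),s(k))],\\
s(k+1)&=(W(k)^{\mu_k}\otimes I_l)\,(s(k)+x(k+1)-x(k)).
\end{aligned}\tag{1}
$$

**Definition 1.** A *rule* chooses $(\alpha_k,\mu_k)$ as a function of the game, the iterates up to time $k$, and $W(0),\dots,W(k-1)$. It is *stationary* if its choice does not change with $k$. With $N_k=\mu_0+\dots+\mu_{k-1}$, the *efficiency* of a rule $R$ is
$$\mathcal E(R)=\inf\ \liminf_{k\to\infty}\frac1{N_k}\ln\frac1{\|x(k)-x^*\|}.$$
The infimum is over games in $\mathcal G$, initial points, and networks satisfying Assumption 4. Put $\mathcal E^*=\sup_R\mathcal E(R)$.

When positive, $\mathcal E(R)$ is the reciprocal of the worst-case number of rounds per factor $e$ of accuracy. Rules may use global information, which only strengthens a lower bound.

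Set
$$\rho_0=\sqrt{1-\gamma^2/L_\Psi^2},\qquad\beta=\frac{L_G}{L_\Psi},\qquad f(\rho)=\frac{1-\rho^2}{\rho-\rho_0},$$
and define
$$c(t)=t+\ln\big(1+\beta f(e^{-t})\big),\qquad0\le t<\ln(1/\rho_0).\tag{2}$$
We will see that $c(t)$ is the amount of mixing consumed by a step that reduces the error by the factor $e^{-t}$.

The function $c$ increases strictly from $0$ to $\infty$. Let $T=c^{-1}$, and let $\widehat T$ be the least concave majorant of $T$ on $[0,\infty)$. Both are nondecreasing, and $0\le T(z)\le\widehat T(z)\le\min\{z,\ln(1/\rho_0)\}$.

For $\sigma=e^{-z}\in(0,1)$, the number $\rho=e^{-T(z)}$ exceeds both $\rho_0$ and $\sigma$, and it solves
$$(\rho-\rho_0)(\rho-\sigma)=\beta\sigma(1-\rho^2).\tag{3}$$
Hence it equals
$$\rho(\sigma)=\frac{\rho_0+\sigma+\sqrt{(\rho_0-\sigma)^2+4\beta\sigma(1-\rho_0\sigma+\beta\sigma)}}{2(1+\beta\sigma)}.\tag{4}$$

The *tuned rule* $R_\mu$ is the stationary rule with
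$$\mu_k=\mu,\qquad\alpha_k=\frac{1-\rho(\widehat\lambda^\mu)^2}{\gamma}.$$
It uses only the four constants in the assumptions. We write $\tau=\ln(1/\widehat\lambda)$ throughout.

## 4 Convergence Analysis

Dividing all costs by $L_\Psi$ and multiplying all steps by $L_\Psi$ leaves (1) unchanged. We therefore take $L_\Psi=1$ in the proofs, so that $\gamma^2+\rho_0^2=1$ and $L_G=\beta$.

We begin with the standard tracking estimate; compare [1, Lemma 2]. Let $h(k)=s(k)-\mathbf 1_m\otimes\delta(x(k))$ and $d(k)=x(k+1)-x(k)$.

**Lemma 1.** *Under Assumption 4, $\|h(k+1)\|\le\widehat\lambda^{\mu_k}(\|h(k)\|+\|d(k)\|)$.*

*Proof.* By induction, $s(k)$ and $x(k)$ have the same average. Hence
$$h(k+1)=\big((W(k)^{\mu_k}-\overline W)\otimes I_l\big)(h(k)+d(k)).$$
The claim follows from $W(k)^{\mu_k}-\overline W=(W(k)-\overline W)^{\mu_k}$. ∎

**Theorem 1.** *Let Assumptions 1–4 hold. For every $\mu\ge1$, the rule $R_\mu$ gives $\|x(k)-x^*\|=O(\rho(\widehat\lambda^\mu)^k)$. In particular, $\mathcal E(R_\mu)\ge T(\mu\tau)/\mu$.*

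*Proof.* Put $\sigma=\widehat\lambda^\mu$, $\rho=\rho(\sigma)$ and $\alpha=(1-\rho^2)/\gamma$. Using (3), define
$$q=\frac{\alpha\beta\sigma}{\rho-\sigma}=\frac{\rho-\rho_0}{\gamma},\qquad\nu=1-q^2,\qquad r=\nu-\frac{q\alpha}\rho.$$
Substitution gives
$$\gamma^2\rho r=\rho_0(1+\rho^2-2\rho\rho_0),\qquad\nu^2-2\nu\alpha\gamma+\alpha^2=\rho^2r^2.\tag{5}$$
In particular $0<r<\nu<1$. Moreover,
$$\kappa:=\frac{q^2}{1-r}=\frac{\rho(\rho-\rho_0)}{1-\rho\rho_0}\in[0,\rho^2].$$

We omit the index $k$ and use the subscript $+$ for $k+1$. Let
$$e=x-x^*,\quad\psi=\Psi(x)-\Psi(x^*),\quad u=\alpha(G(x,s)-\Psi(x)),\quad\varphi=\langle\Psi(x^*),e\rangle.$$
Then $\varphi\ge0$, $\|\psi\|\le\|e\|$ and $\|u\|\le\alpha\beta\|h\|$. By Assumption 3 and (5), the vector $y=(\nu e-\alpha\psi)/r$ satisfies $\|y\|\le\rho\|e\|$.

Put $v=(1-r)e_+-q^2e=(1-r)(e_+-\kappa e)$. Since $d=e_+-e$, we have
$$d+\alpha\psi-v=r(e_+-y),\qquad \nu d+\alpha\psi=\nu e_+-ry.$$
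Therefore
$$
\begin{aligned}
&2\langle d+\alpha\psi,v\rangle-\|v\|^2-q^2\|d\|^2\\
&=\|d+\alpha\psi\|^2-q^2\|d\|^2-r^2\|e_+-y\|^2\\
&=\tfrac1\nu\|\nu e_+-ry\|^2-\tfrac{q^2\alpha^2}\nu\|\psi\|^2-r^2\|e_+-y\|^2\\
&=r(1-r)\|e_+-y\|^2+(\nu-r)\|e_+\|^2-\tfrac{r(\nu-r)}\nu\|y\|^2-\tfrac{q^2\alpha^2}\nu\|\psi\|^2\\
&\ge(\nu-r)(\|e_+\|^2-\rho^2\|e\|^2),
\end{aligned}\tag{6}
$$
where the last step uses $q\alpha=\rho(\nu-r)$.

Next we test the projection in (1) at the point $x^*+\kappa e\in\Omega$. This plays the role of the weighted off-by-one inequality of [14], and gives
$$\langle d+\alpha\psi+u,v\rangle+\alpha(1-r)(\varphi_+-\kappa\varphi)\le0.$$
Combining this with (6), $2\langle u,v\rangle\ge-\|u\|^2-\|v\|^2$ and $\kappa\le\rho^2$, we obtain
$$(\nu-r)(\|e_+\|^2-\rho^2\|e\|^2)+2\alpha(1-r)(\varphi_+-\rho^2\varphi)\le\alpha^2\beta^2\|h\|^2-q^2\|d\|^2.\tag{7}$$

Lemma 1 and the Cauchy–Schwarz inequality give $\|h_+\|^2\le\rho\sigma\|h\|^2+\frac{\rho\sigma^2}{\rho-\sigma}\|d\|^2$. Equivalently,
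$$\frac{\alpha^2\beta^2}{\rho(\rho-\sigma)}(\|h_+\|^2-\rho^2\|h\|^2)\le q^2\|d\|^2-\alpha^2\beta^2\|h\|^2.\tag{8}$$
Adding (7) and (8) shows that
$$V=(\nu-r)\|e\|^2+2\alpha(1-r)\varphi+\frac{\alpha^2\beta^2}{\rho(\rho-\sigma)}\|h\|^2$$
satisfies $V_+\le\rho^2V$. Since $V\ge(\nu-r)\|e\|^2$, the theorem follows. ∎

For the lower bound we first study one complex mode. Rotations are a standard source of hard games [15], and adversarial network sequences were constructed numerically in [10]. Here the network keeps turning the tracking error so that every step towards the equilibrium enlarges it.

Let $a=\gamma+\mathrm i\rho_0$. Let $\Pi$ be either the projection onto the closed unit disc of $\mathbb C$ or the identity. Consider
$$
\begin{aligned}
\xi_{k+1}&=\Pi[\xi_k-\alpha_kg_k],& g_k&=a\xi_k-\mathrm i\beta\eta_k,\\
\eta_{k+1}&=w_k(\eta_k+\xi_{k+1}-\xi_k),&\xi_0&=\eta_0=1.
\end{aligned}\tag{9}
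$$

**Lemma 2.** *Let $L_\Psi=1$, $\beta\ne\rho_0$ and $\lambda\in(0,1)$.*

*(a) Suppose that at each time $k$, numbers $\alpha_k\ge0$ and $z_k\ge\ln(1/\lambda)$ are announced. One can reply with $w_k$ of modulus $e^{-z_k}$ so that, for all $k\ge1$,*
$$\ln\frac1{|\xi_k|}\le k\,\widehat T\Big(\frac{z_0+\dots+z_{k-1}}k\Big)+C,$$
*where $C$ depends only on $\gamma,\beta,\lambda$.*

*(b) If $\alpha_k\equiv\alpha\ge0$ and $z>0$, there are $w_k$ with $|w_k|\le e^{-z}$ such that $\limsup_k k^{-1}\ln(1/|\xi_k|)\le T(z)$.*

*Proof.* Write
$$E_k=|\xi_k|,\quad U_k=\beta|\eta_k|,\quad\theta_k=U_k/E_k,\quad t_k=\ln(E_k/E_{k+1}),\quad d_k=\xi_{k+1}-\xi_k.$$
Extend $c$ by $c(t)=t$ for $t<0$. The first step gives $E_1\ge|\rho_0-\beta|/|a-\mathrm i\beta|>0$ and $\theta_1=\beta|w_0|$.

For $k\ge1$, the argument of $w_{k-1}$ lets us choose the argument of $\eta_k$ freely. We choose it as follows, omitting the index $k$. In both cases $\xi_+=\pi(\xi-\alpha g)$ for some $\pi\in(0,1]$, and $\pi<1$ implies $E_+=1\ge E$.

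*Case 1: $\theta\ge\gamma$.* Take $\eta=-\mathrm i\theta\xi/\beta$. Then
$$\xi-\alpha g=(1+\alpha(\theta-\gamma)-\mathrm i\alpha\rho_0)\xi,$$
so $E_+\ge E$. Also $\mathrm{Re}(d\bar\eta)=\pi\alpha\rho_0\theta E^2/\beta\ge0$.

*Case 2: $0<\theta<\gamma$.* Put $\chi=\theta/\sqrt{1-\theta^2}$ and take $\eta=-\chi a\xi/(\beta(1-\mathrm i\chi))$. Then $g=a\xi/(1-\mathrm i\chi)$ and $\eta=-\chi g/\beta$. Hence
$$E^2=|g|^2+U^2,\qquad\mathrm{Re}(\xi\bar g)=|g|(\gamma|g|-\rho_0U)>0,$$
and
$$\mathrm{Re}(d\bar\eta)=\frac\chi\beta\big((1-\pi)\mathrm{Re}(\xi\bar g)+\pi\alpha|g|^2\big)\ge0.$$

We claim that, for $k\ge1$ and $w_k\neq0$,
$$\ln\theta_{k+1}-\ln\theta_k\ge c(t_k)+\ln|w_k|.\tag{10}$$
In both cases $|\eta+d|\ge|\eta|>0$, which proves (10) when $t_k\le0$.

Suppose now that $\varrho:=E_+/E<1$. Then we are in Case 2 with $\pi=1$, so $d=-\alpha g$ is a positive multiple of $\eta$. With $p=|d|/U$ we get $U_+=|w|U(1+\beta p)$. Furthermore,
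$$E_+^2=E^2-2|d|(\gamma|g|-\rho_0U)+|d|^2,\tag{11}$$
which can be rewritten as
$$(1-\varrho^2)|g|^2-2\gamma p\,|g|U+(1-\varrho^2+2\rho_0p+p^2)U^2=0.$$
This quadratic equation in $|g|/U$ has a real root, so its discriminant is nonnegative. Since $\gamma^2=1-\rho_0^2$, this says
$$\varrho^2p^2\ge(1-\varrho^2+\rho_0p)^2.$$
Thus $\varrho>\rho_0$ and $p\ge f(\varrho)$. It follows that $\theta_+\ge|w|\theta(1+\beta f(\varrho))/\varrho$, which is (10).

(a) The sequence $\theta_k$ is bounded. If $t_k>0$, then $\theta_k<1$, $|d_k|\le2E_k$ and $E_{k+1}>\rho_0E_k$, so $\theta_{k+1}\le(1+2\beta)/\rho_0$. If $t_k\le0$, then $|d_k|\le2E_{k+1}$, so $\theta_{k+1}\le\lambda(\theta_k+2\beta)$. By induction,
$$\theta_k\le\Theta:=\frac{1+2\beta}{\rho_0(1-\lambda)}\qquad(k\ge1).$$
Put $Z=z_0+\dots+z_{k-1}$. Summing (10) and using $\theta_1=\beta e^{-z_0}$ gives
$$\sum_{j=1}^{k-1}c(t_j)\le Z+\ln(\Theta/\beta).$$

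Let $A+Bz$ be a supporting line of $\widehat T$ at $Z/k$. Then $A\ge0$ and $0\le B\le1$. Consequently $t\le A+Bc(t)$ for all $t<\ln(1/\rho_0)$, including negative $t$. Hence
$$\ln(E_1/E_k)\le Ak+BZ+\ln(\Theta/\beta)=k\widehat T(Z/k)+\ln(\Theta/\beta).$$
The lower bound on $E_1$ now proves (a).

(b) For $\theta\in[0,\gamma]$, let $t(\theta)$ be the value of $\ln(E/E_+)$ given by (11) with $U=\theta E$, $|g|=E\sqrt{1-\theta^2}$ and $|d|=\alpha|g|$. This function is continuous, with $t(0)=-\ln|1-\alpha a|$ and $t(\gamma)\le0$. If $t(0)\le T(z)$, the choice $w_k\equiv0$ proves the claim.

Otherwise let $\theta^\circ\in(0,\gamma)$ be the smallest solution of $t(\theta)=T(z)$. Use the arguments chosen above with $|w_k|=e^{-z}$. If this would give $\theta_{k+1}>\theta^\circ$, reduce $|w_k|$ so that $\theta_{k+1}=\theta^\circ$. For $k\ge1$ the projection is then inactive, and $t_k=t(\theta_k)\ge T(z)$.

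If some $\theta_k$ with $k\ge1$ equals $\theta^\circ$, then by (10) so do all later ones, and $t_k=T(z)$ from then on. If none does, no reduction occurs, and (10) shows that the nonnegative terms $c(t_k)-z$ have a finite sum. In both cases $t_k\to T(z)$. ∎

Next we realize (9) as a run of Algorithm 1.

**Theorem 2.** *For every $\varepsilon>0$ there are a quadratic game in $\mathcal G$ with two players per agent, an initial point and a constant $C$ with the following properties.*

*(a) For every rule, some network sequence satisfying Assumption 4 gives*
$$\ln\frac1{\|x(k)-x^*\|}\le k\,\widehat T(\tau N_k/k)+\varepsilon k+C\qquad(k\ge1).$$

*(b) For every stationary rule with $\mu$ rounds, some such sequence gives*
$$\limsup_{k\to\infty}\frac1k\ln\frac1{\|x(k)-x^*\|}\le T(\mu\tau)+\varepsilon.$$

*Moreover, let $0<b<L_G$ with $b\le\rho_0L_\Psi$. Then (a) and (b) hold for a quadratic game in $\mathcal G_1$, provided that $T$ is computed from the constants $(\gamma,\sqrt{\gamma^2+b^2},L_G-b)$ in place of $(\gamma,L_\Psi,L_G)$.*

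*Proof.* Take $m=Kn$ agents, indexed by $(r,j)\in\{1,\dots,K\}\times\mathbb Z_n$, where $n\ge3$. Put $\omega=e^{2\pi\mathrm i/n}$. Identify $\mathbb R^l$ with $\mathbb C^{K+1}$, with basis $\mathbf e_0,\dots,\mathbf e_K$. On $\mathbb C^m$, let $P_0$ be the averaging within each group $r$, and let $P_1$ be the orthogonal projection onto the vector $(\omega^j)_{r,j}$.

*The networks.* Let $Q$ be the permutation matrix with $(Qv)_{r,j}=v_{r,j+1}$. Every $\zeta\in\mathbb C$ with $|\zeta|\le\cos(\pi/n)$ is a convex combination $\sum_p\pi_p\omega^p$. The matrix
$$W_\zeta=\widehat\lambda\sum_p\pi_pQ^p+(1-\widehat\lambda)\overline W$$
satisfies Assumption 4. Any vector equal to $(\omega^j)_j$ on one group and zero elsewhere is an eigenvector of $W_\zeta^\mu$, with eigenvalue $(\widehat\lambda\zeta)^\mu$. Once $\mu$ is known, this eigenvalue can be made any complex number of modulus at most $\lambda^\mu$, where $\lambda=\widehat\lambda\cos(\pi/n)$.

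*Two players per agent.* Choose $0<\beta'\le\beta$ with $\beta'\ne\rho_0$. Let $\Omega_{r,j}=\{\xi\mathbf e_r:|\xi|\le1\}$. The two players control $\xi'=\mathrm{Re}\,\xi$ and $\xi''=\mathrm{Im}\,\xi$. With $y$ denoting the aggregate, their costs are
$$\tfrac\gamma2\xi'^2-\xi'(\rho_0\xi''-\beta'\,\mathrm{Im}\,y_r),\qquad\tfrac\gamma2\xi''^2+\xi''(\rho_0\xi'-\beta'\,\mathrm{Re}\,y_r).$$
Thus $G_{r,j}=(a\xi-\mathrm i\beta'y_r)\mathbf e_r$, and $\Psi$ acts on the coordinates $\xi$ as $aI-\mathrm i(\beta'/K)P_0$. For $K\ge\beta'/\rho_0$ this map is $\gamma$-strongly monotone and $1$-Lipschitz. So the game belongs to $\mathcal G$, with $x^*=0$.

Start from $x_{r,j}(0)=\omega^j\mathbf e_r$ and use the matrices $W_\zeta$. By induction,
$$x_{r,j}(k)=\omega^j\xi_k\mathbf e_r,\qquad s_{r,j}(k)=\omega^j\eta_k\mathbf e_r,$$
where $(\xi_k,\eta_k)$ follows (9) with $\beta'$ in place of $\beta$. The same holds for $\Omega_{r,j}=\mathbb C\mathbf e_r$, in which case the two players share no constraint.

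*One player per agent.* Put $\beta'=\beta-b$, and choose $0<b'<b$ with $b'\ne\beta'$. Let $\epsilon_0=\sqrt{b'/(b'+\beta')}$ and $\epsilon_1=\sqrt{\beta'/(b'+\beta')}$. Define unit vectors and linear maps by
$$v_{r,j}=\epsilon_0\omega^{-j}\mathbf e_0+\epsilon_1\mathbf e_r,\qquad B_{r,j}y=\mathrm i\Big(\frac{b'}{\epsilon_0}\omega^jy_0-\frac{\beta'}{\epsilon_1}y_r\Big)v_{r,j}.$$
Then $\|B_{r,j}\|=b'+\beta'\le\beta$ and $B_{r,j}v_{r,j}=\mathrm i(b'-\beta')v_{r,j}$.

Agent $(r,j)$ has the strategy set $\{\xi v_{r,j}:|\xi|\le1\}$ and the cost $\frac\gamma2\|x\|^2+\mathrm{Re}\langle B_{r,j}y,x\rangle$. Hence
$$G_{r,j}(x,y)=\gamma x+B_{r,j}y+\tfrac1mB_{r,j}^*x,$$
and Assumption 2 holds. The components of $\Psi$ along the vectors $v_{r,j}$ are given by the matrix
$$\gamma I+\mathrm i\Big(b'P_1-\frac{\beta'}KP_0-\frac{b'-\beta'}mI\Big).$$
The bracket is Hermitian. So $\Psi$ is $\gamma$-strongly monotone on $\Omega$, and each cost is convex in its own strategy. The Lipschitz constant of $\Psi$ is at most
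$$\sqrt{\gamma^2+b'^2}+\beta'/K+\beta/m,$$
which is below $1$ for large $K$. The game then belongs to $\mathcal G_1$, with $x^*=0$.

Starting from $x_{r,j}(0)=\omega^jv_{r,j}$, induction gives
$$x_{r,j}(k)=\omega^j\xi_kv_{r,j},\qquad s_{r,j}(k)=\epsilon_0\xi_k\mathbf e_0+\epsilon_1\omega^j\eta_k\mathbf e_r.$$
Here $(\xi_k,\eta_k)$ follows (9) with $\beta'$ in place of $\beta$ and with $a=\gamma+\mathrm i(b'-(b'-\beta')/m)$. Note that $\mathrm{Im}\,a>0$ and $\mathrm{Im}\,a\ne\beta'$.

*Conclusion.* In both games $\|x(k)-x^*\|=\sqrt m\,|\xi_k|$. After rescaling to $|a|=1$, apply Lemma 2 with $z_k=\mu_k\ln(1/\lambda)$. This gives (a) and (b) with $\varepsilon=0$ and with $T$ replaced by
$$T^\circ(z)=\widetilde T\big(z\ln(1/\lambda)/\tau\big),$$
where $\widetilde T$ is computed from $(\gamma,|a|,\beta')$.

Let $n,K\to\infty$, with $\beta'\to\beta$ in the first game and $b'\to b$ in the second. Formula (4) is positive and jointly continuous in $\sigma\in[0,1]$ and the constants. Hence $T^\circ$ converges uniformly on $[0,\infty)$ to the function $T$ in the statement. Once $T^\circ\le T+\varepsilon$, the least concave majorant of $T^\circ$ is at most $\widehat T+\varepsilon$, and the theorem follows. ∎

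Theorems 1 and 2(a) match wherever $T=\widehat T$. The next lemma determines this set.

**Lemma 3.** *There is $z^*\ge0$ such that $T(z)/z$ increases strictly on $(0,z^*]$ and decreases strictly for $z>z^*$. The function $\widehat T$ is linear on $[0,z^*]$ and equals $T$ on $[z^*,\infty)$. Moreover, $z^*=0$ if and only if $\beta\le\rho_0$.*

*Proof.* We have $f(e^{-t})=2\sinh t/(1-\rho_0e^t)$, and so
$$Y(t):=\ln\big(1+\rho_0f(e^{-t})\big)=\ln\frac{1-\rho_0e^{-t}}{1-\rho_0e^t}=\sum_{n\ge1}\frac{2\rho_0^n}n\sinh(nt).$$
This function is strictly convex on $[0,\ln(1/\rho_0))$.

If $\beta\le\rho_0$, then
$$c(t)=t+\ln\Big(1-\frac\beta{\rho_0}+\frac\beta{\rho_0}e^{Y(t)}\Big).$$
The logarithm is a strictly increasing convex function of $Y$, so $c$ is strictly convex. Hence $T$ is strictly concave, and $z^*=0$.

Let $\beta>\rho_0$. Expanding (2) at $0$ gives
$$c''(0)=\frac{4\beta(\rho_0-\beta)}{(1-\rho_0)^2}<0.$$
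The concave quadratic $\rho-\rho_0+\beta(1-\rho^2)$ is positive at $0$ and at $1$. It therefore equals $\beta(r_1-\rho)(\rho+r_2)$ with $r_1>1$ and $r_2>0$. With $\rho=e^{-t}$, differentiation gives
$$\frac{(r_1-\rho)^2}\rho c''(t)=-r_1+r_2\Big(\frac{r_1-\rho}{\rho+r_2}\Big)^2+\rho_0\Big(\frac{r_1-\rho}{\rho-\rho_0}\Big)^2.$$
The right side increases strictly with $t$ and tends to $\infty$. Thus $c$ is first strictly concave and then strictly convex.

The function $tc'(t)-c(t)$ vanishes at $0$ and has derivative $tc''(t)$. It is eventually positive, because $c(t)/t\to\infty$. So it has exactly one positive zero $t^*$, which lies in the convex part. The ratio $c(t)/t$ decreases before $t^*$ and increases after it, and the tangent to $c$ at $t^*$ passes through the origin. Passing to the inverse function proves the claims with $z^*=c(t^*)>0$. ∎

The number $z^*$ depends on the game constants but not on the network. Put
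$$\mu_*=\max\{1,\,z^*/\tau\}.$$

**Theorem 3.** *Consider Algorithm 1 on the class $\mathcal G$, under Assumption 4.*

*(a) The best efficiency of any rule satisfies*
$$\frac{\mu_*}{\lceil\mu_*\rceil}\,\widehat T(\tau)\le\mathcal E(R_{\lceil\mu_*\rceil})\le\mathcal E^*\le\widehat T(\tau).$$
*Thus $R_{\lceil\mu_*\rceil}$ is optimal when $\mu_*$ is an integer, and asymptotically optimal as $\widehat\lambda\to1$.*

*(b) A stationary one-round rule attains $\mathcal E^*$ for every $\widehat\lambda\in(0,1)$ if and only if*
$$\gamma^2+L_G^2\le L_\Psi^2.\tag{12}$$
*Under (12), $\mathcal E^*=\mathcal E(R_1)=-\ln\rho(\widehat\lambda)$, and every stationary rule with $\mu\ge2$ rounds is strictly worse. If (12) fails and $\widehat\lambda\ge e^{-z^*/2}$, then $R_2$ is strictly better than every stationary one-round rule.*

*(c) Let $\mu\ge\mu_*$ be an integer. No rule with $\limsup_kN_k/k\le\mu$ on every run guarantees a rate per iteration smaller than the rate $\rho(\widehat\lambda^\mu)$ of $R_\mu$.*

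*(d) If (12) fails, then even with the infimum in Definition 1 restricted to $\mathcal G_1$, every rule has efficiency at most*
$$\frac{L_G}{L_G-\sqrt{L_\Psi^2-\gamma^2}}\;\widehat T(\tau).$$

*Proof.* (a) The ratio $\widehat T(z)/z$ is nonincreasing and $N_k\ge k$, so $k\widehat T(\tau N_k/k)\le N_k\widehat T(\tau)$. Theorem 2(a) then gives $\mathcal E^*\le\widehat T(\tau)+\varepsilon$ for every $\varepsilon>0$. By Lemma 3, $\widehat T(\tau)=T(\mu_*\tau)/\mu_*$. The first inequality follows from Theorem 1 and the monotonicity of $T$.

(b) By Theorems 1 and 2(b), the best efficiency of a stationary rule with $\mu$ rounds is exactly $T(\mu\tau)/\mu$. Condition (12) says that $\beta\le\rho_0$. If it holds, then $\mu_*=1$, so $R_1$ is optimal by (a). Also $T(\mu\tau)/\mu<T(\tau)$ for $\mu\ge2$, by Lemma 3. If it fails, then $z^*>0$, and Lemma 3 gives $T(2\tau)/2>T(\tau)$ whenever $2\tau\le z^*$.

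(c) Here $\widehat T(\mu\tau)=T(\mu\tau)=-\ln\rho(\widehat\lambda^\mu)$. Divide the bound of Theorem 2(a) by $k$, and let $k\to\infty$ and then $\varepsilon\to0$.

(d) Use the last part of Theorem 2 with $b=\rho_0$. Let $c_1$ and $T_1$ be the functions obtained by replacing $\beta$ with $\vartheta\beta$, where $\vartheta=1-\rho_0/\beta\in(0,1)$. Concavity of the logarithm gives $c_1\ge\vartheta c$. Hence
$$T_1(z)\le T(z/\vartheta)\le\widehat T(z)/\vartheta,$$
and so $\widehat T_1\le\widehat T/\vartheta$. The argument of (a) completes the proof. ∎

**Remark 2.** In words, the agents should communicate until their disagreement has shrunk by the factor $e^{-z^*}$, using at least one round, and then take one step. Since $\widehat T$ is bounded, a rule with $N_k/k\to\infty$ cannot have positive efficiency. This supports the preference of [1,4] for a fixed number of rounds over an increasing one.

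## 5 Numerical Example

The figures below are evaluations of (2) and (4), not simulations. They count worst-case rounds per factor $e$ of accuracy, and a particular game may converge faster.

The Nash–Cournot example of [1] has $\gamma=0.0066$, $L_\Psi=0.4547$, $L_G=0.005$ and $\widehat\lambda=0.9$, so (12) holds. The rate certified in [1] is no smaller than $(1-2\alpha\gamma+\alpha^2L_\Psi^2)^{1/2}$, which gives the first row of the table.

| Guarantee | $\mu$ | $\alpha$ | Rounds |
|---|---|---|---|
| Theorem 1 of [1] | 9 | 0.003 | at least $4.7\times10^5$ |
| $R_9$ | 9 | 0.0315 | $8.66\times10^4$ |
| $R_1$ (optimal on $\mathcal G$) | 1 | 0.0266 | $1.14\times10^4$ |

For a strongly coupled case, take $\gamma=0.6$, $L_\Psi=1$, $L_G=10$ and $\widehat\lambda=0.9$. Then $z^*\approx4.4$ and $\mu_*\approx42$. The rule $R_1$ needs about 914 rounds and $R_{42}$ needs about 244.2. No rule can guarantee fewer than 244 on $\mathcal G$.

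On $\mathcal G_1$, Theorem 2 with $b=0.8$ shows that every stationary one-round rule needs more than 840 rounds, and that every rule needs more than 239. So with one player per agent, multi-round communication still saves a factor above three here, and $R_{42}$ is within 3% of the best adaptive rule.

## 6 Conclusion

For aggregative games with multi-player agents on time-varying directed networks, one round and a constant step form a worst-case optimal schedule for Algorithm 1 at every connectivity level exactly when $\gamma^2+L_G^2\le L_\Psi^2$. Otherwise a fixed number of rounds is optimal up to rounding.

For one player per agent, our bounds agree up to the further factor in Theorem 3(d) when the inequality fails. We have not determined the optimal schedule for that subclass when it holds. Methods with momentum, or with iterations that use no communication, are not covered by the lower bound.
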